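# The Price of Not Knowing Which Nodes to Marginalize in Qualitative Tradeoff Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental marginalization resolves a qualitative tradeoff by summing out nodes of a Bayesian network until sign propagation becomes decisive. We ask whether any algorithm can keep up with the best choice of nodes. Suppose that $k$ reductions resolve a tradeoff in a Boolean network, with at most $w$ parents per node. Given an ancestral ordering and a nondegeneracy condition, we find a resolving set in time $w^{O(k)}2^{O(w)}$ times a polynomial. Under the exponential time hypothesis, the exponent $\Theta(k\log w)$ is optimal among all algorithms that never report a false sign, whether or not they use marginalization. We also characterize the families of node sets at which marginalization can stop. Finally, for layered networks of bounded degree, a polynomial-time backward procedure matches every nondegenerate schedule that marginalizes nodes in small clusters.

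## 1 Introduction

A decision often depends only on the direction in which one variable influences another. Qualitative probabilistic networks (Wellman 1990) derive such directions cheaply, but fail when influences compete. Liu and Wellman (1998) proposed to spend numeric effort on these tradeoffs gradually. Their algorithm, ITOR, marginalizes one node at a time and stops once sign propagation succeeds. They left open how the reductions should be scheduled.

For numeric inference, not knowing the best schedule is affordable. Treewidth can be approximated within a constant factor in single-exponential time (Korhonen 2021), so variable elimination in a Boolean network can run in time polynomial in the cost of the best ordering. One might expect the same of tradeoff resolution. Even if a cheap schedule were hard to find, its existence might make the network easy for some other method.

We show that this expectation fails, and determine by how much. A marginalization schedule can encode a satisfying assignment. Unless P = NP, there are networks that the best schedule resolves in a linear number of operations and that no sound polynomial-time method resolves. For fixed, sufficiently large $w$, the price of not knowing the schedule is $w^{\Theta(k)}$ under the exponential time hypothesis.

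The next section defines resolving sets, and Section 3 describes their possible structure. Sections 4 and 5 prove the upper and lower bounds. Section 6 identifies networks where the price need not be paid, and we close with a comparison to earlier work.

## 2 Qualitative probabilistic networks

### 2.1 Signs and labels

Let $N$ be a Bayesian network with $n$ nodes and description length $|N|$. Each node has at most $m$ ordered states, and all table entries are positive rationals. The decision $D$ is a root, there is no evidence, and every node other than the target $T$ is an ancestor of $T$. The network comes with an ancestral ordering, to which "earlier" and "later" refer. A *family* is a node together with its parents.

An arc $U\to V$ has sign $+$ if the distribution of $V$ is nondecreasing in $U$, in first-order stochastic dominance, for all values of the other parents. Sign $-$ is analogous. The sign is $0$ if both conditions hold, and $?$ if neither does.

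Sign propagation (Druzdzel & Henrion 1993) gives $D$ the *label* $\ell(D)=+$, and gives every other node the label

$$\ell(V)=\bigoplus_{U\to V}\ell(U)\otimes \operatorname{sign}(U\to V).$$

Here $\oplus$ and $\otimes$ are sign addition and multiplication, the empty sum is $0$, and $0\,\otimes\,?=0$. Labels are sound (Wellman 1990). Label $+$ or $-$ implies that $\Pr(V\mid D)$ is monotone in $D$ in that direction, and label $0$ implies that $V$ is independent of $D$.

### 2.2 Resolving sets

Let $S$ be a set of nodes other than $D$ and $T$, and call the nodes outside $S$ *survivors*. In the *reduced network* $N_S$, the table of a survivor is its distribution given all earlier survivors. Its parents are the nodes on which this table depends.

ITOR reduces a node by reversing its outgoing arcs and deleting it (Shachter 1988). If reversals follow the ancestral ordering, then reducing the nodes of $S$ in any sequence yields $N_S$, apart from arcs of sign $0$.

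**Definition 1** *The set $S$ is resolving if $\ell(T)\ne\,?$ in $N_S$. It is clean if no survivor has label $?$ and no survivor later than $D$ is independent of $D$.*

Cleanness is a nondegeneracy condition. Suppose that the nondescendants of $D$ are ordered before $D$, and that the distribution is faithful, meaning that all its conditional independences follow from d-separation. Almost all tables give faithful distributions (Meek 1995). Then every descendant of $D$ depends on $D$. Consecutive survivors on a directed path are also joined by an arc of $N_S$, so any label $?$ reaches $T$. Every resolving set is then clean.

### 2.3 Blocks and width

Two nodes are *adjacent* if they share a family in $N$. The *blocks* of $S$ are its connected components under adjacency. The *boundary* $\partial C$ of a block $C$ is the set of survivors adjacent to it.

**Definition 2** *The set $S$ has width at most $w$ if every node of $N$ has at most $w$ parents and every block has $|\partial C|\le w+1$.*

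**Lemma 1** *Let $V$ be a survivor.*

*(a) If no parent of $V$ in $N$ belongs to $S$, the table of $V$ is unchanged in $N_S$.*

*(b) Otherwise those parents lie in one block $C$. The table of $V$ is the same in $N_S$ and $N_C$, its family lies in $\partial C$, and it is computable in time $m^{|C|+|\partial C|}\operatorname{poly}(|N|)$.*

*(c) Given the survivors in an initial segment of the ordering, the portions of the blocks in that segment are independent. The distribution of the portion of $C$ depends only on values in $\partial C$.*

The distribution of an initial segment is the product of its tables. Each family meets at most one block, so we may group the tables by block. This gives (c). Now take the segment ending at $V$ and sum out $S$. Only the factor containing the table of $V$ involves $V$, and normalizing that factor gives (a) and (b). ∎

Runs that keep their tables small have small width.

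**Lemma 2** *Suppose that reductions, with arcs of sign $0$ retained, remove $S$ from $N$. If the initial and final networks have at most $w$ parents per node, then $S$ has width at most $w$.*

In an arc reversal, the two nodes inherit each other's parents. Hence, when $X$ is reduced, the family of its last child absorbs every family that contained $X$, apart from $X$ itself. We claim inductively that each block boundary, and the surviving part of each original family, lies within a current family. Reducing $X$ preserves these containments. The boundary of the new block is a union of such sets that contained $X$, with $X$ removed, so it lies in the family of the last child. ∎

## 3 The structure of resolving sets

Marginalization can create ambiguity as well as remove it. For a Boolean network ordered $D,X_1,\dots,X_r,T$, let $\mathcal F$ consist of the sets $R\subseteq\{1,\dots,r\}$ such that $\{X_a:a\notin R\}$ is resolving.

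**Theorem 1** *A collection $\mathcal F$ arises in this way if and only if it contains the empty set and is closed under deleting the largest element of a member.*

For example, let $\mathcal F$ consist of the initial segments of $\{2,\dots,r\}$. Reducing $X_1$ alone resolves the tradeoff, yet a run that begins with $X_2$ must reduce every intermediate node.

We first prove necessity. An arc in a two-node Boolean network is never ambiguous, so $\emptyset\in\mathcal F$. The last survivor $X$ before $T$ has no child except possibly $T$. By Wellman's (1990) reduction rule, after $X$ is removed each arc $U\to T$ satisfies the sign

$$\operatorname{sign}(U\to T)\oplus\bigl(\operatorname{sign}(U\to X)\otimes\operatorname{sign}(X\to T)\bigr).$$

By distributivity, a decisive label at $T$ remains decisive.

For sufficiency, identify an assignment to the $X_a$ with its set $A$ of true indices, and let $\hat A=\max A$, with $\hat\emptyset=0$. Let $\delta=1/(8r)$. Put $c(A)=1$ if $A\in\mathcal F$ and $c(A)=-1$ otherwise, and define

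$$s(A)=2\hat A-|A|,\qquad f(A)=\sum_{a\in A}\delta^a,\qquad g(A)=c(A)\delta^{\hat A}+\sum_{a<\hat A,\ a\notin A}\delta^a .$$

Let $\mu$ be the equal mixture of two product distributions, in which each $X_a$ is true with probability $\varepsilon$ and $\varepsilon'$, respectively. Let $D$ be a fair coin, and for $d\in\{0,1\}$ set

$$\Pr(A\mid d)\propto\mu(A)\bigl(1+\theta d\,s(A)\bigr),\qquad \Pr(T=1\mid A,d)=\tfrac14+f(A)+\theta\varepsilon d\,g(A).$$

We fix the three parameters in turn, so that the required strict inequalities hold for all survivor sets $R$ and all contexts.

Begin with $\varepsilon'=\varepsilon$. The effect of $D$ in any reduced table vanishes at $\theta=0$, so we examine its derivative there. For a survivor $X_v$, in a context where the true earlier survivors form the set $A$, the derivative is $\operatorname{Cov}_\mu(X_v,s\mid\text{context})$. Divided by $\varepsilon$, this tends as $\varepsilon\to0$ to

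$$s(A\cup\{v\})-s(A)=2(v-\hat A)-1>0.$$

For $T$, in the context $A\subseteq R$, the derivative is

$$\varepsilon\,\mathbb E_\mu[g\mid\text{context}]+\sum_{a\notin R}\delta^a\operatorname{Cov}_\mu(X_a,s\mid\text{context}).$$

Adding an index $a<\hat A$ lowers $s$ by one. Divided by $\varepsilon$, the derivative therefore tends to

$$c(A)\delta^{\hat A}+\sum_{a<\hat A,\ a\in R\setminus A}\delta^a+\sum_{a>\hat A,\ a\notin R}\delta^a\bigl(2(a-\hat A)-1\bigr).\tag{1}$$

The last sum lies between $0$ and $\frac27\delta^{\hat A}$. The middle sum is zero if $A$ is an initial segment of $R$, and at least $8\delta^{\hat A}$ otherwise. Thus (1) is negative when $A$ is an initial segment of $R$ outside $\mathcal F$, and positive in every other case. Fix $\varepsilon$ small enough that all the derivatives have their limiting signs.

At $\theta=0$ and $\varepsilon'=\varepsilon$, raising a survivor $X_a$ raises the probability of $T$ by $\delta^a$. Fix $\varepsilon'>\varepsilon$ close enough to preserve all these strict inequalities. Each arc between surviving $X$ nodes is now strictly positive, since a true value favors the second mixture component. Finally, fix $\theta>0$ sufficiently small.

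Every arc of every reduced network is then positive, except possibly $D\to T$. If $R\in\mathcal F$, all its initial segments are in $\mathcal F$, and this arc is positive too. If $R\notin\mathcal F$, the contexts $A=\emptyset$ and $A=R$ give opposite signs. ∎

## 4 Searching for a resolving set

### 4.1 The first ambiguous node

Liu and Wellman's strategies reduce either an ambiguous node or the neighbor whose message made it ambiguous. Despite Theorem 1, this is the right place to look, provided that we consider all parents and allow backtracking.

**Lemma 3** *Let $S$ be clean, let $S'\subseteq S$, and let $V$ be the earliest node labeled $?$ in $N_{S'}$. Then $S$ meets the family of $V$ in $N_{S'}$.*

Suppose not. The distribution of $V$ given the earlier nodes outside $S'$ then depends only on nodes outside $S$. So $V$ has the same table in both networks.

Let $U$ be a parent of $V$. Its label is not $?$ in either network. If $U$ precedes $D$, both labels are $0$, and if $U=D$, both are $+$. Otherwise $U$ depends on $D$, so soundness excludes the label $0$ and also excludes opposite labels. Every parent thus has the same label in both networks. Hence $V$ has label $?$ in $N_S$, a contradiction. ∎

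### 4.2 Incremental marginalization with backtracking

The algorithm maintains a set $S'$ of reduced nodes and a set $K$ of nodes it has decided to keep. Both are initially empty.

**Algorithm 1** *Search($S',K$)*

1. *Fail if $|S'|>k$, if $|K|>k(w+1)$, or if a block $C$ of $S'$ has $|C|+|\partial C|>k+w+1$.*
2. *Propagate signs in $N_{S'}$. If $\ell(T)\neq\,?$, halt with $S'$ and $\ell(T)$.*
3. *Choose a node $X\notin K\cup\{D,T\}$ from the family, in $N_{S'}$, of the earliest node labeled $?$. Fail if there is none.*
4. *Call Search($S'\cup\{X\},K$). If it fails, call Search($S',K\cup\{X\}$).*

**Theorem 2** *If $N$ has a clean set of size at most $k$ and width at most $w$, Algorithm 1 finds a resolving set of size at most $k$ in time*

$$\bigl(e(w+2)\bigr)^k\,m^{k+w+1}\operatorname{poly}(|N|).$$

Let $S$ be the clean set, and let $\partial S$ be the union of its block boundaries, so that $|\partial S|\le k(w+1)$. Say that a call is *consistent* if $S'\subseteq S$ and $K\subseteq\partial S$. The first call is consistent.

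In a consistent call, each block $C'$ of $S'$ lies in a block $C$ of $S$, and $C'\cup\partial C'\subseteq C\cup\partial C$. So Step 1 does not fail. By Lemma 3, the family in Step 3 meets $S$, so Step 3 does not fail either.

By Lemma 1, this family lies within some $\partial C'$, or within an original family that meets $S$. In both cases $X\in S\cup\partial S$, and one of the two recursive calls is consistent. Since $|S'|+|K|$ increases with each level of recursion, the search must halt in Step 2.

A call that passes Step 1 corresponds to a prefix of a sequence of $k$ decisions to reduce and $k(w+1)$ decisions to keep. There are $\binom{k(w+2)}{k}\le(e(w+2))^k$ such sequences. By Lemma 1, each call costs $m^{k+w+1}\operatorname{poly}(|N|)$. ∎

## 5 Computational complexity of matching the best schedule

A *sound method* is any algorithm that either abstains or reports a sign, $+$ or $-$, that truly holds for the influence of $D$ on $T$. It need not marginalize anything or produce a schedule. The exponential time hypothesis (ETH) asserts that, for some $\alpha_0>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\alpha_0v})$.

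**Theorem 3** *Assume ETH. There is a constant $c>0$ such that, for every fixed $w\ge512$, no sound method reports a sign in time $w^{ck}\operatorname{poly}(|N|)$ on all Boolean networks having a clean set of size $k$ and width at most $w$. Assuming only $\mathrm P\ne\mathrm{NP}$, none does so in polynomial time. Both claims hold even if every arc of $N$ is strictly monotone and every block has two nodes.*

The idea is that sign propagation compares the two decisions with each surviving root held fixed, whereas a marginalized root may take different values under the two decisions. We build a network in which the target requires every root to be false under one decision, and requires the true roots to contain a solution under the other. Marginalizing the roots of a solution lets the comparison go through.

### 5.1 A selection problem

An instance is a loopless multigraph on vertices $1,\dots,p$, where $p\geq2$, with degrees at most a constant $\Delta\ge3$. Each vertex has a list of *options*, which are distinct subsets of its incident edges. There are at most $q=2^\Delta$ options per vertex. A *solution* chooses pairwise disjoint options, one at each vertex.

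**Lemma 4** *From an instance we can construct, in polynomial time, a Boolean network with $O(p)$ nodes and strictly monotone arcs such that:*

*(a) if there is a solution, some clean set of size $2p$ and width at most $q^3$, with blocks of two nodes, gives $\ell(T)=+$;*

*(b) if there is no solution, $\Pr(T=1\mid D=1)\le\frac12\Pr(T=1\mid D=0)$.*

Properly color the edges with $1,\dots,2\Delta-1$, and order them by color. Let $Z(e)$ consist of the endpoints of $e$ together with $Z(e')$ for every earlier edge $e'$ that shares an endpoint with $e$. The sets $Z(e')$ at any one endpoint are nested. By induction, an edge of color $j$ therefore has $|Z(e)|\le2^j\le q^2/2$.

Let $Q$ be the total number of options, let $M$ be the number of vertices plus edges, and put

$$\eta=\frac{2^{-Q}8^{-M}}{4M+4},\qquad \varphi(j)=\begin{cases}2^{-j-3}&j\le0,\\ \eta\,2^{-j-3}&j\ge1.\end{cases}$$

We list the nodes in ancestral order, with their probabilities of being true. In each table, $d$ is the value of $D$ and $s$ is the number of true $X$ parents.

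1. For each vertex $i$ and option $a$, the root $X_{i,a}$ is a fair coin. So is the next node, $D$.
2. For each $i$, node $H_i$ has parents $D$ and all $X_{i,a}$. Its probability is $\frac{s+1}{s+2}$ multiplied by $\eta/2$ if $d=0$, by $\eta$ if $d=1$ and $s=0$, and by $1$ otherwise.
3. For each $i$, node $Y_i$ has parents $D$ and $H_i$. Its probability is $\eta+\frac34h_i+\frac18(1-d)$.
4. For each edge $e$, in order, node $G_e$ has parents $D$, all $X_{i,a}$ with $e\in a$, and all $Y_j$ with $j\in Z(e)$. Its probability is $2^d\varphi(s-d)(\eta/4)^z$, where $z$ counts its false $Y$ parents.
5. List the $Y$ and $G$ nodes as $W_1,\dots,W_M$, and write $T_1=W_1$. For $j\ge2$, node $T_j$ has parents $T_{j-1}$ and $W_j$. Its probability is $\eta/2$, $\eta$, or $1-\eta$ when zero, one, or two parents are true. The target is $T=T_M$.

Every arc is strictly monotone. The negative arcs are $D\to Y_i$ and $X_{i,a}\to G_e$. Since $\varphi$ is decreasing and $\varphi(j+1)\ge\frac\eta2\varphi(j)$, the tables have the following property.

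$(\ast)$ *Raising $D$ or one $Y$ parent at least doubles the probability of $G_e$, even if one $X$ parent changes at the same time.*

### 5.2 Instances without a solution

Given any values of the $W_j$, the target differs from their conjunction with probability at most $M\eta$.

Under $D=0$, all $X$ nodes are false with probability $2^{-Q}$. In that event, each $W_j$ is true with probability at least $1/8$ given that the earlier ones are. Hence

$$\Pr(T=1\mid D=0)\ge2^{-Q}8^{-M}-M\eta=(3M+4)\eta.$$

Under $D=1$, fix any values of the $X$ nodes. Some $H_i$ has no true $X$ parent, or some $G_e$ has at least two. Otherwise, choosing one true option at each vertex would give a solution. The corresponding $Y_i$ or $G_e$ is true with probability at most $2\eta$. Hence $\Pr(T=1\mid D=1)\le(M+2)\eta$, which proves (b).

### 5.3 Instances with a solution

Let $a_1,\dots,a_p$ be a solution, put $C_i=\{X_{i,a_i},H_i\}$, and let $S=\bigcup_iC_i$. The chosen options are disjoint, so no family meets two of the $C_i$, and these sets are the blocks. The family of a $G$ node has at most $2+2q+q^2/2\le q^2$ members. Therefore $|\partial C_i|\le2+q+\Delta q^2\le q^3$.

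We show that every arc of $N_S$ leaving $D$ or a later node is strictly positive. Arcs leaving the $X$ nodes do not matter, since these nodes have label $0$. The claim is immediate for arcs into $T_2,\dots,T_M$, and into those $G_e$ whose edge is in no chosen option, because their tables are unchanged.

*Arcs into $Y_i$.* The new table averages over $H_i$ and the fair coin $X_{i,a_i}$. It depends only on $D$ and other $X$ nodes. Under $D=1$, node $H_i$ is true with probability at least $\frac12\cdot\frac23$, so $Y_i$ has probability at least $\eta+\frac14$. Under $D=0$, it has probability at most $\eta+\frac18+\frac38\eta$, which is smaller.

*Arcs into $G_e$, for $e\in a_i$.* The new table is a mixture of the two old entries for $X_{i,a_i}=0,1$. The weights are the posterior probabilities of these values given the earlier survivors. They depend only on $D$, the $X$ nodes, $Y_i$, the earlier nodes $G_{e'}$ with $e'\in a_i$, and the $Y$ parents of those nodes. By the definition of $Z(e)$, all these $Y$ nodes are already parents of $G_e$.

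By $(\ast)$, the arcs from $D$ and from the $Y$ parents are strictly positive, however the weights change. Consider an earlier $G_{e'}$ with $e'\in a_i$. Its table is strictly decreasing in $X_{i,a_i}$, and it has no child earlier than $G_e$. Raising it therefore strictly lowers the posterior odds of $X_{i,a_i}=1$, and so strictly raises the probability of $G_e$.

All survivors later than $D$ thus have label $+$. To see that they depend on $D$, sample $N_S$ under both decisions, using the same uniform random number at each node. The sample for $D=1$ dominates the other coordinatewise. A strict increase in a parent passes to its child with positive probability, so each of these survivors is strictly more probable under $D=1$. Hence $S$ is clean, which proves (a) and Lemma 4. ∎

For fixed $\Delta$, reducing $S$ takes $O(p)$ arithmetic operations.

### 5.4 The lower bounds

Consider formulas with at most three literals per clause and at most three occurrences per variable. Let $L$ be the number of variables plus clauses. Satisfiability of these formulas is NP-hard. Under ETH it cannot be decided in time $2^{\alpha L}\operatorname{poly}(L)$, for some $\alpha>0$. This follows from sparsification (Impagliazzo, Paturi, & Zane 2001) and the usual splitting of variables.

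The incidence graph of such a formula is a selection instance of degree at most three. The options of a clause are its single edges. The options of a variable are its set of positive occurrences and its set of negative occurrences. Reading a variable's chosen option as its false occurrences, we see that a solution exists exactly when the formula is satisfiable.

Given $w\ge512$, put $b=\lfloor(\log_2w)/9\rfloor$, and merge the vertices in groups of at most $b$. The options of a group are the sets of outgoing edges used by pairwise disjoint choices within it. This preserves solvability, and gives $p=\lceil L/b\rceil$ and $\Delta=3b$. Apply Lemma 4, noting that $q^3=2^{9b}\le w\le2^{18b}$.

Run the supposed method with $k=2p$, stopping it at its time bound. If the formula is satisfiable, the method must report a sign, and only $+$ is true. If it is unsatisfiable, the method cannot report $+$. Since

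$$w^{ck}\le2^{36c(L+b)},$$

taking $c=\alpha/36$ contradicts ETH. A polynomial-time method would likewise give P = NP. This proves Theorem 3. ∎

The construction also bears on the fraction of nodes reduced, which Liu and Wellman use to measure performance.

**Corollary 1** *For every $\epsilon>0$, it is NP-hard to distinguish Boolean networks of bounded in-degree in which $n^\epsilon$ reductions suffice from those in which all but $n^\epsilon$ nodes must be reduced.*

Take $\Delta=3$, and add a path $D\to U_1\to\dots\to U_J$ whose nodes copy their parents with probability $3/4$. Add a new target $T'$ that is true with probability $\frac14+\frac12T+\frac\eta4U_J$. Choose $J$ polynomially large, so that at most $n^\epsilon$ nodes lie outside $\{U_1,\dots,U_J\}$.

If there is a solution, $S$ is still resolving. If there is none, the bounds of Section 5.2 make the true influence on $T'$ strictly negative. Any surviving $U_j$ would leave a positive path from $D$ to $T'$, and so force the label $?$. Thus all the $U_j$ must be reduced. ∎

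## 6 Tradeoff resolution without a schedule

### 6.1 Pending blocks

In the networks of Section 5, all blocks are adjacent to $D$, so they must be chosen together. When only a few blocks matter at a time, the exponential dependence on $k$ disappears.

**Definition 3** *Let $S$ be clean, and let $U$ be a survivor with nonzero label. A block $C$ is pending at $U$ if $U\in\partial C$, or if $C$ contains a node earlier than $U$ and $\partial C$ contains a descendant of $U$ in $N_S$. Let $P(U)$ be the union of these blocks. The load of $S$ is $\max_U|P(U)|$.*

Call a set of nodes other than $D$ and $T$ a *candidate* if it has size at most $\lambda$ and width at most $w$. The algorithm considers triples $(U,A,\sigma)$, where $A$ is a candidate, $U\notin A$, and $\sigma\in\{+,-\}$.

**Algorithm 2** *Backward($\lambda,w$)*

1. *Accept $(T,A,+)$ for every candidate $A$.*
2. *Process the other nodes $U$ in reverse order. Accept $(U,A,\sigma)$ if every arc $U\to V$ of $N_A$ has a sign $\tau\in\{+,-\}$ and an accepted triple $(V,B,\sigma\tau)$ such that:*
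   - *(i) every block of $A$ or of $B$ is a block of $A\cup B$;*
   - *(ii) the nodes of $B\setminus A$ are later than $U$ and not adjacent to $U$;*
   - *(iii) the nodes of $A\setminus B$ are not adjacent to $V$.*
3. *Report $\sigma$ if some $(D,A,\sigma)$ is accepted. Otherwise abstain.*

**Theorem 4** *Algorithm 2 is sound and runs in time $n^{2\lambda}m^{\lambda+w+1}\operatorname{poly}(|N|)$. It reports a sign whenever there is a clean set, of any size, with width at most $w$ and load at most $\lambda$.*

The time bound follows from Lemma 1, since there are at most $n^\lambda$ candidates. The candidates used in a derivation need not belong to a common schedule, so soundness requires a direct argument.

Fix a nondecreasing function $\psi$. Let $h^A_U$ be the expectation of $\psi(T)$ given $U$ and the earlier nodes outside $A$. We show by backward induction that $\sigma h^A_U$ is nondecreasing in $U$ for each accepted triple. This is clear for $U=T$.

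Fix values $y$ of the nodes before $U$ in $N_A$, and values $u<u'$ of $U$. Replace $u$ by $u'$ in the later tables, one table at a time in ancestral order. This expresses $h^A_U(y,u')-h^A_U(y,u)$ as a sum, over the children $V$ of $U$, of

$$\sum_z\Pr(z\mid y,u')\sum_v\bigl[\Pr(v\mid y,u',z)-\Pr(v\mid y,u,z)\bigr]\,h^A_V(y,u,z,v),\tag{2}$$

where $z$ ranges over values of the nodes of $N_A$ strictly between $U$ and $V$.

Let $B$ be the candidate used for $V$, and put $E=A\cup B$. Write $z=(z_0,z_1)$, where $z_1$ holds the values of nodes in $B\setminus A$. By Lemma 1, the family of $V$ in $N_A$ lies in the boundary of a block of $A$, or in an original family containing $U$. Conditions (i) and (ii) therefore imply that the bracket in (2) does not involve $z_1$.

By Lemma 1(c) and (ii), the distribution of $z_1$ given $(y,u',z_0)$ equals that given $(y,u,z_0)$. Conditioning further on $v$ does not change it, since the table of $V$ does not involve $z_1$. Summing out $z_1$ thus replaces $h^A_V$ in (2) by $h^E_V$.

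The function $h^E_V$ is an average of $h^B_V$ over the earlier nodes of $A\setminus B$. By Lemma 1(c) and (iii), the weights do not depend on $v$. The induction hypothesis now makes $\sigma\tau h^E_V$ nondecreasing in $v$. Since $U\to V$ has sign $\tau$, stochastic dominance shows that $\sigma$ times (2) is nonnegative. This completes the induction. The root $D$ is independent of all earlier nodes, so averaging over them proves soundness.

Now let $S$ be a clean set as in the theorem. We show by backward induction that $(U,P(U),\ell(U)\ell(T))$ is accepted for every survivor $U$ with nonzero label. Step 1 covers $U=T$. Otherwise put $A=P(U)$, and let $V$ be a child of $U$ in $N_A$.

If $V$ has an original parent in $A$, then by Lemma 1(b) it survives in $N_S$ with the same table. If it has none, its original family contains $U$ and avoids $A$. That family then avoids $S$, because every block adjacent to $U$ lies in $A$. Again $V$ survives with the same table. In both cases the arc has sign $\tau=\ell(U)\ell(V)$.

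Take $B=P(V)$. Condition (i) holds because $A$ and $B$ are unions of blocks of $S$. A block of $B\setminus A$ is adjacent to a descendant of $U$ but is not pending at $U$, which gives (ii). A block of $A\setminus B$ is not pending at $V$, which gives (iii). ∎

### 6.2 Layered networks

A network is *layered* if every arc goes from one layer to the next and the ordering lists the layers in turn.

**Corollary 2** *Fix a bound on the degrees and a bound $b$ on the block size. There is a sound polynomial-time method that reports a sign on every layered network having a clean set within these bounds.*

The width is bounded, and so are the degrees in $N_S$. It remains to bound the load. A block containing a node earlier than $U$ has its boundary at most $b$ layers after $U$. By the factorization in Lemma 1, an arc of $N_S$ within a layer joins two children of one block. A node is a child of at most one block, so a directed path visits at most $w+1$ nodes of each layer. Hence $U$ has boundedly many descendants within $b$ layers, and boundedly many blocks are pending at $U$. Theorem 4 applies. ∎

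## 7 Discussion

We have determined, up to a constant in the exponent, the cost of matching the best marginalization schedule. Backtracking at the first ambiguous node attains this cost, and under ETH no sound method improves on it.

The closest earlier work is that of Liu and Wellman (1998), who state that tradeoff resolution is NP-hard and evaluate two scheduling heuristics experimentally. Van der Gaag, Bodlaender, and Feelders (2004) show that monotonicity in a set of observed variables is $\mathrm{coNP}^{\mathrm{PP}}$-complete. These results concern unrestricted networks, and leave open whether networks with cheap schedules are easy. In our lower bound the absolute influence is exponentially small. A very small influence is to be expected, since sampling detects an inverse-polynomial one with high confidence.

Pivotal pruning (Renooij et al. 2000) isolates the region containing a tradeoff and the information needed to settle it. Enhanced networks (Renooij & van der Gaag 1999) resolve some tradeoffs by distinguishing strong from weak influences. Neither is designed to compete with an optimal choice of reductions. Theorem 1 is related to Pearl's (2014) construction of repeated Simpson reversals along one nested sequence of conditioning sets. Here all sets are treated at once, and every arc of the reduced network must be controlled.

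Several of our techniques are borrowed. The binomial count in Theorem 2 follows the enumeration of connected sets with small neighborhoods by Fomin and Villanger (2012). The grouping in Section 5.4 follows Traxler's (2008) lower bound for constraint satisfaction. The decomposition (2) is in the spirit of path coupling (Bubley & Dyer 1997).

Our algorithms take the ancestral ordering as given, and do not optimize the order of arc reversals. Our lower bound concerns methods that remain sound when no cheap schedule exists. Whether the sign can be predicted in polynomial time under a promise that one exists remains open.
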